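\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs,hyperref}

\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{An Optimal Advantage for Adaptive Pauli Tomography of Structured States,
Even over Collective Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

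\begin{document}
\maketitle

\begin{abstract}
Choosing Pauli bases adaptively can reduce the cost of tomography over a
structured family of $n$-qubit states exponentially. We determine how large
this reduction can be, and show that joint measurements on many copies are no
substitute for it. We construct separable states that two rounds of Pauli basis
measurements identify from $O(\varepsilon^{-2}\log(1/\eta))$ copies,
independently of $n$. To reach trace distance $\varepsilon$ with probability
$1-\eta$, non-adaptive Pauli designs need $\Theta(3^n)$ times as many copies,
and no family has a ratio above $3^n$. More generally, for a prescribed block
size $k$, non-adaptive designs with arbitrary joint measurements on $k$ copies
lose a factor $\Theta(2^n)$, even when $k$ is a constant fraction of the whole
adaptive budget. An exponential gap also opens at every later round. For each
$r$, we give a family that $r+1$ rounds of Pauli measurements identify from
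$O(r^2(k+\log r))$ copies, whereas $r$ rounds of arbitrary $k$-copy
measurements need $(3/2)^{(1-\gamma)n}$ copies at constant accuracy, for any
fixed $\gamma>0$. The last bound rests on an uncertainty relation for many
registers measured in one common random Pauli basis.
\end{abstract}

\section{Introduction}

\subsection{Overview}

Adaptivity does not improve the worst-case cost of learning a general quantum
state in trace distance from single-copy measurements~\cite{CHLLS}. Over a
structured family the situation is different. Goldar, Qin, Zhu, Gong and
Wakin~\cite{G1} introduced a prefix/tree family of $n$-qubit states that $n$
rounds of Pauli basis measurements identify from
$O(n^3\varepsilon^{-2}\log(n/\eta))$ copies, while non-adaptive Pauli designs
need $\Omega(3^n\varepsilon^{-2}\log(1/\eta))$. In later work on a related
estimation problem~\cite{G2}, they lowered the adaptive cost to two rounds and
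$O(\log n)$ copies, and proved a $2^{\Omega(n)}$ lower bound for all
non-adaptive single-copy measurements.

We address three questions that these results leave open. What is the largest
possible advantage? Does it survive if the non-adaptive learner may measure many
copies jointly? Does it survive if that learner may also adapt, but has one
round fewer?

The largest ratio between non-adaptive and adaptive Pauli tomography turns out
to be $\Theta(3^n)$. It is attained with two measurement settings and a number
of copies independent of $n$. The answer to the other two questions is yes.
Table~\ref{tab} gives the bounds. In all of them the efficient protocol uses
only single-copy Pauli basis measurements, as in~\cite{G1}.

\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\toprule
& \multicolumn{2}{l}{Adaptive Pauli protocol} & \multicolumn{2}{l}{Competing protocols}\\
& Rounds & Copies & Class & Copies needed\\
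\midrule
\cite{G1} & $n$ & $O(n^3\log n)$ & non-adaptive, Pauli & $\Omega(3^n)$\\
\cite{G2} & $2$ & $O(\log n)$ & non-adaptive, single-copy & $2^{\Omega(n)}$\\
\midrule
Cor.~\ref{cor} & $2$ & $O(1)$ & non-adaptive, separable & $\Theta(3^n)$\\
Cor.~\ref{cor} & $2$ & $O(k)$ & non-adaptive, $k$-copy & $\Theta(k2^n)$\\
Thms.~\ref{thm:ad},~\ref{thm:rounds} & $r+1$ & $O(r^2(k+\log r))$ & $r$ rounds, $k$-copy & $(3/2)^{(1-\gamma)n}$\\
Thms.~\ref{thm:ad},~\ref{thm:rounds} & $r+1$ & $O(r^2n\log(rn))$ & $r$ rounds, separable & $3^n/\mathrm{poly}(r,n)$\\
& & & $r$ rounds, single-copy & $2^n/\mathrm{poly}(r,n)$\\
\bottomrule
\end{tabular}
\caption{Separations at constant confidence and fixed $\gamma>0$. The accuracy is
constant, except in the fourth row, where it is $1/(12k)$.}
\label{tab}
\end{table}

The allowed block size is optimal up to a constant factor for fixed $r$ and
$\gamma$, because one joint measurement on $M$ copies can carry out any adaptive
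protocol that uses $M$ copies. Our families are new and, like those
of~\cite{G1,G2}, are built for the purpose of the separation.
Section~\ref{sec:intuition} explains why the prefix/tree family cannot be
identified from a number of copies independent of $n$.

\subsection{Related Work}

The closest results are~\cite{G1,G2}. The states of~\cite{G2} are tensor
products of a marker, which names a Pauli string $P$, and a signal proportional
to $I+cP$. The task there is to estimate $c$. Our first family borrows this
marker-and-signal design, and reading the marker first is a form of two-stage
estimation~\cite{GM}. The signal in~\cite{G2} occupies $n/2$ qubits, so mutually
unbiased bases read it non-adaptively from $O(2^{n/2})$ copies at fixed
accuracy. Measurements across copies are not treated there. Our lower bounds for
the first family already hold for deciding the sign of the signal, so they also
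apply to scalar estimation.

Chen, Gong and Zhang~\cite{CGZ} proved that Pauli shadow tomography needs
$\Omega(2^{n/2})$ copies with non-adaptive two-copy measurements, while $O(n)$
copies suffice with adaptive two-copy measurements. Their proof compares
$I+P$ with $I-P$ and uses the cancellation of even-order terms.
Section~\ref{sec:nonad} uses the same cancellation for larger blocks. They also
asked about the value of further rounds of adaptivity.

Polynomial gains from adaptivity are known for testing~\cite{FFGO}, stabilizer
learning~\cite{BEGMS} and moment estimation~\cite{Liu}. A complementary line of
work shows that larger blocks can beat smaller ones exponentially, however
adaptively the smaller ones are used~\cite{CCHL,NTGK}. Our separations go in the
opposite direction. Tebyanian and Sun~\cite{TS} prove a hierarchy for rounds of
feed-forward between the qubits of a single copy. Such feed-forward is free for
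the competing protocols in all our lower bounds.

Several of our tools come from other areas. We mask messages by Shamir's secret
sharing~\cite{Shamir}. Chains of pointers are the standard source of round
hierarchies in communication complexity and property testing~\cite{NW,CG}.
Hiding classical data in a secret basis is the idea behind information
locking~\cite{DHLST}. Our uncertainty relation establishes a property akin to
blockwise density~\cite{GLMWZ}. Its proof combines the monogamy-of-entanglement
argument of Tomamichel, Fehr, Kaniewski and Wehner~\cite{TFKW} with the
``specialists'' prediction algorithm of Freund, Schapire, Singer and
Warmuth~\cite{FSSW}. We are not aware of an earlier statement of this relation.

\subsection{Contributions and Paper Organization}

Our contributions are the optimal gap between adaptive and non-adaptive Pauli
tomography, a tight separation from non-adaptive collective measurements, and
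exponential separations between every two consecutive numbers of rounds.
Section~\ref{sec:setup} defines the model and the families and states the
results. Section~\ref{sec:family} records the basic properties of the families.
Section~\ref{sec:upper} proves the upper bounds. Sections~\ref{sec:nonad}
and~\ref{sec:rounds} prove the lower bounds for one round and for $r$ rounds.
Section~\ref{sec:disc} discusses what remains open.

\section{Problem Setup and Main Results}\label{sec:setup}

\subsection{Measurement model and protocol classes}

Let $\cP_m$ be the set of non-identity Pauli strings on $m$ qubits, and let
$\cB_m=\{X,Y,Z\}^m\subset\cP_m$. A string $b\in\cB_m$ also names a product
basis, with rank-one projectors $\Pi^{(b)}_x$, $x\in\{0,1\}^m$. Logarithms are
natural unless a base is shown.

A protocol with \emph{$r$ rounds and block size $k$} first draws a random seed.
In each round it chooses a list of POVMs, as a function of the seed and the
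outcomes of earlier rounds. Each POVM acts jointly on at most $k$ fresh copies of
the unknown state $\rho$, and only its classical outcome is kept. The protocol
\emph{uses $M$ copies} if it consumes at most $M$ for every seed and every
sequence of outcomes. It is \emph{non-adaptive} if $r=1$. We write POVMs with
finitely many outcomes. For general POVMs, sums over outcomes become integrals
against the trace of the POVM.

A protocol is \emph{Pauli} if $k=1$ and each POVM is a basis from $\cB_n$. It is
\emph{separable} if $k=1$ and each POVM element is a nonnegative combination of
$n$-qubit product states. Separable protocols include Pauli protocols and
arbitrary single-qubit measurements with feed-forward inside a copy.

\subsection{Structured-family formulation and success criterion}

We use the criterion of~\cite{G1}. A protocol with output $\widehat\rho$ is
\emph{$(\varepsilon,\eta)$-accurate} over a known family $\cF$ if
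\[
\bbP_\rho\big[\tfrac12\|\widehat\rho-\rho\|_1>\varepsilon\big]\le\eta
\qquad\text{for all }\rho\in\cF .
\]
It \emph{identifies} $\cF$ with error $\eta$ if this holds with $\varepsilon=0$.
Throughout, $0<\eta\le1/4$, and $c,C>0$ and all implied constants are universal
unless a parameter is said to be fixed.

\subsection{The pointer and chain families}

\paragraph{A masked code.}
Let $\ell,d,k$ be positive integers with $Q:=2^\ell\ge(2k+5)^2$. Let
$\tr(v)=v+v^Q+\dots+v^{Q^{d-1}}$ be the trace from $\bbF_{Q^d}$ onto $\bbF_Q$.
For $\alpha_0\in\bbF_Q$ and $\alpha_1,\dots,\alpha_{2k+4}\in\bbF_{Q^d}$, put
\begin{equation}\label{eq:code}
f_{u,\omega}(x)=\alpha_0+\tr\Big(\sum_{i=1}^{2k+4}\alpha_ix^i\Big),
\qquad x\in\bbF_{Q^d}.
\end{equation}
Here $\omega=(\alpha_0,\dots,\alpha_{2k-1})$ is the \emph{mask}, and
$u=(\alpha_{2k},\dots,\alpha_{2k+4})$ is the \emph{message}, which has $5d\ell$
bits. We identify field elements with bit strings. Pauli strings are used as
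messages through a fixed injective encoding.

\paragraph{The pointer family.}
Let $n\ge4\log_2(2k+5)+2$ and $0<\varepsilon\le1/(12k)$. Set
\[
m=n-1,\qquad \ell=\lfloor m/2\rfloor,\qquad d=1,\qquad
\theta=\frac1{2k},\qquad \lambda=6k\varepsilon\le\frac12 .
\]
Then $Q\ge(2k+5)^2$ and $5\ell\ge2m$, so every $P\in\cP_m$ fits in a message. Let
$\sigma_{P,\omega}=Q^{-1}\sum_x\proj{x,f_{P,\omega}(x)}$, with one further qubit
in state $|0\rangle$ if $m$ is odd. The family $\cF_n(k,\varepsilon)$ consists
of the states
\begin{equation}\label{eq:pointer}
\rho_{P,\omega,s}=(1-\theta)\proj0\otimes\sigma_{P,\omega}
+\theta\proj1\otimes\frac{I+s\lambda P}{2^m},
\end{equation}
where $P\in\cP_m$, $\omega$ is any mask, and $s=\pm1$. We call the first qubit
the \emph{flag}.

\paragraph{Locks and chains.}
A \emph{lock} has a key set $\cK$, a finite set of masks, states $\phi_{a,z}$,
and probability distributions $\nu_{u,\omega}$ on the labels $z$. It stores a
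message $u\in\cK$ under a key $a\in\cK$ as
\[
\tau_{a,u,\omega}=\sum_z\nu_{u,\omega}(z)\,\phi_{a,z}.
\]
Our keys are Pauli strings. Fix $a_0=a_{r+1}=Z\cdots Z$. The \emph{chain of
length $r$} built from the lock is the family of states
\begin{equation}\label{eq:chain}
\rho=\sum_{j=0}^rw_j\proj j\otimes\tau_{a_j,a_{j+1},\omega_j},
\qquad w_0=\dots=w_{r-1}=\frac1{2r},\quad w_r=\frac12,
\end{equation}
with unknown keys $a_1,\dots,a_r$ and masks $\omega_0,\dots,\omega_r$. We call
$j$ the \emph{slot}. We use two locks.

\begin{itemize}
\item The \emph{polynomial lock} has $m=d\ell$, $\cK=\cB_m$ and
$\phi_{b,(x,y)}=\Pi^{(b)}_x\otimes\proj y$. The distribution $\nu_{u,\omega}$
is that of $(x,f_{u,\omega}(x))$ for uniform $x$.

Given $\gamma\in(0,1)$, put $g=\lceil46/\gamma\rceil$, and let $n\ge g^2$ and
$1\le r,k\le2^{n/(3g)}$. Take $\ell=\lfloor n/g\rfloor$ and $d=g-2$. Then $r<Q$
and $(2k+5)^2\le49k^2\le2^{n/g-1}\le Q$. The slot is written on the remaining
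$n-m-\ell\ge\ell$ qubits. We denote this chain by $\cG_n(r,k,\gamma)$.

\item The \emph{parity lock} has $\cK=\cP_m$, a one-bit mask, and
$\phi_{P,(i,y)}=\proj i\otimes(I+(-1)^yP)/2^m$ for $i\in[J]$ and $y\in\{0,1\}$.
A message is encoded as a $J$-bit string $u$ with $u_1=0$. The distribution
$\nu_{u,\omega}$ is that of $(i,u_i\oplus\omega)$ for uniform $i$.

Given $r\ge1$ with $8rn<2^n$, take $J=2^{\lceil\log_2(2n)\rceil}$ and
$m=n-\log_2J-\lceil\log_2(r+1)\rceil$. Then $2m<J<4n$ and $2^{n-m}\le8rn$. We
denote this chain by $\cH_n(r)$.
\end{itemize}

Whenever a family is named, its parameters are assumed to lie in these ranges.

\subsection{Main results}

We first state the adaptive guarantees. Write
\[
M_0:=\frac{\log(1/\eta)}{k\varepsilon^2}.
\]

\begin{theorem}[Adaptive copy complexity]\label{thm:ad}
There are Pauli protocols, using one setting per round, that identify with error
$\eta$
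\begin{enumerate}[label=(\roman*)]
\item the family $\cF_n(k,\varepsilon)$ in two rounds with $CM_0$ copies;
\item the family $\cG_n(r,k,\gamma)$ in $r+1$ rounds with
$Cr^2\big(k/\gamma+\log(r/\eta)\big)$ copies;
\item the family $\cH_n(r)$ in $r+1$ rounds with $Cr^2n\log(rn/\eta)$ copies.
\end{enumerate}
\end{theorem}

The next two theorems give the cost of removing one round.

\begin{theorem}[Non-adaptive lower bound]\label{thm:nonad}
Suppose that a protocol using $M$ copies is $(\varepsilon,\eta)$-accurate over
$\cF_n(k,\varepsilon)$. Then $M\ge cM_0$. Moreover,
\begin{enumerate}[label=(\roman*)]
\item if it is non-adaptive with block size $k$, then $M\ge c\,2^nM_0$;
\item if it is non-adaptive and separable, then $M\ge c\,3^nM_0$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Round-limited lower bound]\label{thm:rounds}
Let $\varepsilon<1/4$. An $r$-round protocol that is
$(\varepsilon,1/4)$-accurate needs at least
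\begin{enumerate}[label=(\roman*)]
\item $(3/2)^{(1-\gamma)n}$ copies over $\cG_n(r,k,\gamma)$, if its block size is $k$;
\item $c\,2^n/(r^4n)$ copies over $\cH_n(r)$, if its block size is $1$;
\item $c\,3^n/(r^5n^2)$ copies over $\cH_n(r)$, if it is separable.
\end{enumerate}
\end{theorem}

For the pointer family, all three bounds are attained.

\begin{corollary}[Optimal separation]\label{cor}
The number of copies needed for $(\varepsilon,\eta)$-accuracy over
$\cF_n(k,\varepsilon)$ is
\begin{enumerate}[label=(\roman*)]
\item $\Theta(M_0)$ for two-round Pauli protocols, and for unrestricted protocols;
\item $\Theta(2^nM_0)$ for non-adaptive protocols of any block size from $1$ to $k$;
\item $\Theta(3^nM_0)$ for non-adaptive Pauli protocols, and for non-adaptive
separable protocols.
\end{enumerate}
Over any family of $n$-qubit states, the ratio of the non-adaptive to the
adaptive Pauli copy complexity is at most $3^n$.
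\end{corollary}

\paragraph{Informal summary.}
Take $k=1$, $n\ge14$ and $\varepsilon\le1/12$. The non-adaptive Pauli cost is
$\Theta(3^n\varepsilon^{-2}\log(1/\eta))$, the order of the lower bound
in~\cite{G1}, but the adaptive cost no longer depends on $n$. For larger $k$ and
$\varepsilon=1/(12k)$, the adaptive protocol needs $O(k)$ copies in total at
constant confidence. Yet a non-adaptive learner who measures $k$ copies at a time
gains only a constant factor over one who measures them singly. On the chains,
each round opens one lock, and opening a lock without its key is exponentially
expensive.

\section{The Families and Intuition}\label{sec:family}

\subsection{Physicality and the masked code}

All our states are convex combinations of products of single-qubit Pauli
eigenstates. They are therefore density matrices, and they are fully separable.
The next lemma says that $2k$ samples of the code reveal nothing about the
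message, while $O(dk)$ samples reveal all of it.

\begin{lemma}[Secrecy and decoding]\label{lem:code}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item For fixed $u$ and uniform $\omega$, the values of $f_{u,\omega}$ at any
$2k$ distinct points are independent and uniform.
\item With probability at least $1-\eta$, the values of $f_{u,\omega}$ at
$N\ge2d(2k+5)+\log_2(1/\eta)$ independent uniform points determine $(u,\omega)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The trace is linear and onto, so we may generate $\alpha_0$ as
$\tr(\alpha_0')$ with $\alpha_0'$ uniform in $\bbF_{Q^d}$. By interpolation,
$\alpha_0'+\sum_{i=1}^{2k-1}\alpha_ix^i$ takes independent uniform values at $2k$
distinct points. Adding the fixed higher terms and applying the trace preserves
this.

(b) Consider two different coefficient vectors. If they differ only in
$\alpha_0$, their functions agree nowhere. Otherwise the difference of the
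functions is a nonconstant polynomial in $x$ of degree at most $(2k+4)Q^{d-1}$.
In both cases they agree on a fraction at most $(2k+4)/Q\le Q^{-1/2}$ of the
points. There are at most $Q^{d(2k+5)}$ coefficient vectors, so a wrong one fits
all $N$ samples with probability at most $Q^{d(2k+5)-N/2}\le\eta$.
\end{proof}

Decoding amounts to solving a linear system over $\bbF_2$, so it is
computationally efficient.

\begin{lemma}[Two properties of the locks]\label{lem:locks}
The polynomial lock, and the parity lock with $k=1$, have the following
properties.
\begin{enumerate}[label=(L\arabic*)]
\item Draw a uniform mask $\omega$, and then $k$ independent labels from
$\nu_{u,\omega}$. The joint law of the labels does not depend on $u$.
\item The masks split into pairs $\{\omega,\omega'\}$ such that
$\tau_{a,u,\omega}$ and $\tau_{a,u,\omega'}$ have orthogonal supports for all $a,u$.
\end{enumerate}
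\end{lemma}

\begin{proof}
For the polynomial lock, (L1) follows from Lemma~\ref{lem:code}(a). For (L2),
pair $\alpha_0$ with $\alpha_0+1$, which makes the two graphs disjoint. For the
parity lock, the label $(i,u_i\oplus\omega)$ is uniform, and flipping $\omega$
exchanges the two eigenspaces of $P$ at every index $i$.
\end{proof}

\subsection{Why this helps adaptivity}\label{sec:intuition}

With the concrete coefficients chosen in~\cite{G1}, every prefix/tree state
satisfies $\rho\preceq2I/2^n$. Each copy then carries at most one bit of Holevo
information, and identifying one of the $3^n$ states takes $\Omega(n)$ copies
with any measurement. In contrast, a sample from $\sigma_{P,\omega}$ carries
about $n/2$ bits. Since \eqref{eq:pointer} is a mixture, the marker and the signal
use the same $n-1$ qubits, and nothing is lost in the exponent.

A marker that is easy to read would normally help a collective measurement,
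which could read it on a few copies and then measure $P$ on the others. The mask
prevents this. The classical data from a bounded number of blocks determine $P$,
but the marker samples inside any one block are independent of $P$. A
non-adaptive learner thus finds the right observable only after all its
measurements have been made.

\section{Adaptive Upper Bound}\label{sec:upper}

We use the following consequence of the Chernoff bound. If independent trials
each succeed with probability at least $w$, then $8(N+\log(1/\eta'))/w$ or more
trials give at least $N$ successes, except with probability $\eta'$.

\begin{proof}[Proof of Theorem~\ref{thm:ad}]
(i) In the first round, measure every qubit in the $Z$ basis. A shot has flag $0$
with probability at least $1/2$, and it then gives $(x,f_{P,\omega}(x))$ for a
uniform $x$. By Lemma~\ref{lem:code}(b), $O(k+\log(1/\eta))$ shots determine
$(P,\omega)$, except with probability $\eta/2$.

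In the second round, measure the flag in the $Z$ basis and the other qubits in a
basis that agrees with $P$ on its support. A shot has flag $1$ with probability
$\theta$. The product of the outcome signs on the support of $P$ then has mean
$s\lambda$. By Hoeffding's inequality, the majority of
$\lceil2\lambda^{-2}\log(4/\eta)\rceil$ such products equals $s$, except with
probability $\eta/4$. So $O(\log(1/\eta)/(\theta\lambda^2))$ shots give $s$,
except with probability $\eta/2$. Both rounds cost $O(M_0)$, since
$\theta\lambda^2=18k\varepsilon^2$ and $M_0\ge144k\log(1/\eta)$.

(ii) The key $a_0$ is known. In round $j+1$, measure the first $m$ qubits of the
lock in the basis $a_j$ and all other qubits in the $Z$ basis. With probability at
least $1/(2r)$ a shot lands in slot $j$, and it then gives a uniform point of the
graph of $f_{a_{j+1},\omega_j}$. By Lemma~\ref{lem:code}(b),
$O(r(dk+\log(r/\eta)))$ shots determine $(a_{j+1},\omega_j)$, except with
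probability $\eta/(r+1)$. Sum over $j=0,\dots,r$ and use $d=O(1/\gamma)$.

(iii) Proceed in the same way, with a basis that agrees with $a_j$ on its
support. A shot in slot $j$ with index $i$ reveals $u_i\oplus\omega_j$, where $u$
encodes $a_{j+1}$. After $\lceil2rJ\log((r+1)J/\eta)\rceil$ shots, every index has
appeared in slot $j$, except with probability $\eta/(r+1)$. Since $u_1=0$, this
determines $\omega_j$ and $a_{j+1}$.
\end{proof}

The following general simulations limit the size of any separation.

\begin{proposition}[Limits on the advantage]\label{prop:limit}
Suppose that a Pauli protocol using $M$ copies is $(\varepsilon,\eta)$-accurate
over a family of $n$-qubit states, with $\varepsilon>0$. Then over the same family
\begin{enumerate}[label=(\alph*)]
\item some non-adaptive Pauli protocol is $(\varepsilon,\eta)$-accurate with
$3^nM$ copies;
\item some non-adaptive protocol of block size $1$ is
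$(7\varepsilon,1/4)$-accurate with $O(2^nnM/\varepsilon^2)$ copies.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Measure each setting $M$ times. Then run the given protocol, answering each of
its requests with an unused stored outcome for that setting.

(b) Take a maximal subset $\mathcal N$ of the family whose pairwise trace
distances exceed $2\varepsilon$. The given protocol identifies a member of
$\mathcal N$ with probability at least $3/4$ from $nM$ outcome bits, so
$|\mathcal N|\le\frac43\,2^{nM}$. Measurements in independent random Clifford
bases estimate the means of $K$ observables with $\Tr(O^2)\le B$ to within
$\varepsilon/2$, with probability $3/4$, from $O(B\log(2K)/\varepsilon^2)$
copies~\cite{HKP}. Apply this with $B=2^n$ to the projectors onto the positive
parts of $\sigma-\sigma'$, for $\sigma,\sigma'\in\mathcal N$. Output the member of
$\mathcal N$ whose largest discrepancy from the estimates is least. Some
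$\sigma\in\mathcal N$ is within $2\varepsilon$ of $\rho$, and its discrepancy is at
most $5\varepsilon/2$. Hence the output is within $5\varepsilon$ of $\sigma$ and
within $7\varepsilon$ of $\rho$.
\end{proof}

\section{Non-Adaptive Lower Bound}\label{sec:nonad}

Let $h(p,q)=1-\sum_o\sqrt{p(o)q(o)}$ be the squared Hellinger distance. We use
four standard facts.
\begin{enumerate}[label=(H\arabic*)]
\item Post-processing does not increase $h$. If two laws of a pair $(R,O)$ agree
on $R$, then $h$ between the laws of $O$ is at most the average over $R$ of $h$
between the conditional laws.
\item For product distributions, $1-h$ is multiplicative, so $h$ is subadditive.
\item The function $\sqrt h$ is a metric.
\item The total variation distance satisfies $\TV^2\le1-(1-h)^2\le2h$.
\end{enumerate}
For a POVM $E$ on several copies, $E[\sigma]$ denotes its outcome law when every
copy is in the state $\sigma$.

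The proof bounds what one block learns about the sign $s$, on average over $P$
and $\omega$, and then sums over blocks. On $t$ registers of $m$ qubits, write
$P^S$ for $P$ applied to each register in $S\subseteq[t]$.

\begin{lemma}[Averages of squared Pauli expectations]\label{lem:pauli}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $\psi$ is a state on $t$ registers and $|S|$ is odd, then
$\bbE_{P\in\cP_m}(\Tr\,\psi P^S)^2\le2^{-m}$.
\item If $\psi$ is a fully separable $m$-qubit state, then
$\bbE_{P\in\cB_m}(\Tr\,\psi P)^2\le3^{-m}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $|S|$ is odd, the Hermitian involutions $X_i^S,Z_i^S$, $i\in[m]$, obey
the same commutation relations as $X_i,Z_i$. They therefore define a unital
$*$-homomorphism $\pi$ on the $m$-qubit matrices, with $\pi(P)=\pm P^S$. Define
an $m$-qubit state $\chi$ by $\Tr(\chi A)=\Tr(\psi\,\pi(A))$. Then
\[
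\sum_{P\in\cP_m}(\Tr\,\psi P^S)^2=2^m\Tr(\chi^2)-1\le2^m-1 .
\]
Divide by $4^m-1$.

(b) For a product state, $\sum_{P\in\cB_m}(\Tr\,\psi P)^2$ is the product of the
squared lengths of the Bloch vectors, which is at most $1$. The sum is convex in
$\psi$.
\end{proof}

\begin{lemma}[Information in one block]\label{lem:block}
Let $E$ be a POVM on $j\le k$ copies, and put
$h_{P,\omega}=h(E[\rho_{P,\omega,+1}],E[\rho_{P,\omega,-1}])$. Then
$h_{P,\omega}\le1/2$, and
\[
\bbE_{P\in\cP_m,\,\omega}\,h_{P,\omega}\le4j\,\theta\lambda^2\,2^{-m}.
\]
If $j=1$ and $E$ is separable, then
$\bbE_{P\in\cB_m,\,\omega}\,h_{P,\omega}\le\theta\lambda^2\,3^{-m}$.
\end{lemma}

\begin{proof}
View \eqref{eq:pointer} as a mixture. Let $R$ record the flags of the $j$ copies
and the basis states of the copies with flag $0$. Let $t$ be the number of copies
with flag $1$. Given $R$, the POVM $E$ induces a POVM $E^R$ on these $t$ signal
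registers, and $E^R$ depends only on $R$. The law of $R$ does not depend on $s$.
By (H1),
\[
h_{P,\omega}\le\sum_R\bbP_{P,\omega}(R)\,h^R_P,
\qquad
h^R_P:=h\Big(E^R\Big[\frac{I+\lambda P}{2^m}\Big],
E^R\Big[\frac{I-\lambda P}{2^m}\Big]\Big).
\]
Since $h_P^R=0$ when $t=0$, we get $h_{P,\omega}\le j\theta\le1/2$. By
Lemma~\ref{lem:code}(a), $\bbE_\omega\bbP_{P,\omega}(R)$ does not depend on $P$. It
therefore suffices to bound $\bbE_Ph_P^R$ for each fixed $R$ with $t\ge1$.

Put $p_o=2^{-mt}\Tr E^R_o$ and $\psi_o=E^R_o/\Tr E^R_o$, omitting zero elements.
Outcome $o$ has probability $p_o(A_o+sB_o)$, where
\[
A_o=\sum_{|S|\text{ even}}\lambda^{|S|}\,\Tr\,\psi_oP^S,
\qquad
B_o=\sum_{|S|\text{ odd}}\lambda^{|S|}\,\Tr\,\psi_oP^S .
\]
Since $\sum_op_oA_o=1$,
\begin{equation}\label{eq:AB}
h_P^R=\sum_op_o\Big(A_o-\sqrt{A_o^2-B_o^2}\Big)\le\sum_op_o\frac{B_o^2}{A_o}.
\end{equation}
The number $A_o$ is an expectation of
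$\frac12\big((I+\lambda P)^{\otimes t}+(I-\lambda P)^{\otimes t}\big)$. The
arithmetic--geometric mean inequality for these commuting operators gives
$A_o\ge(1-\lambda^2)^{t/2}\ge(4/5)^t$. There are $2^{t-1}$ odd sets, so
Lemma~\ref{lem:pauli}(a) and the triangle inequality in $L^2$ give
$\bbE_PB_o^2\le4^{t-1}\lambda^22^{-m}$. Hence
\[
\bbE_Ph_P^R\le\tfrac14\,5^t\lambda^22^{-m}\le\tfrac5{16}(5^t-1)\lambda^22^{-m}.
\]
The final bound also holds for $t=0$. The variable $t$ is binomial with parameters
$j$ and $\theta$. As $4j\theta\le2$, and $e^v-1\le3.2v$ on $[0,2]$, we have
$\bbE(5^t-1)\le e^{4j\theta}-1\le12.8\,j\theta$. This proves the first average
bound.

If $j=t=1$, then $A_o=1$ and $B_o=\lambda\Tr\,\psi_oP$. If $E$ is separable, so is
$\psi_o\propto\langle1|E_o|1\rangle$. The last claim follows from \eqref{eq:AB}
and Lemma~\ref{lem:pauli}(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonad}]
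Fix $P$ and $\omega$. The states with $s=+1$ and $s=-1$ are at trace distance
$\theta\lambda=3\varepsilon$. So the two laws of the transcript, seed included,
have total variation distance at least $1-2\eta$. Let $H$ be their squared
Hellinger distance. By (H4),
\begin{equation}\label{eq:test}
1-H\le\sqrt{4\eta(1-\eta)}\le\eta^{1/10}.
\end{equation}
The second inequality holds because $4\eta^{4/5}(1-\eta)$ increases on $(0,1/4]$
and equals $3\cdot4^{-4/5}<1$ at $1/4$.

The two states commute. Any transcript is therefore a post-processing of $M$
measurements in their common eigenbasis. Each of these has
$h=\theta(1-\sqrt{1-\lambda^2})\le\theta\lambda^2$. Since $1-v\ge e^{-2v}$ on
$[0,1/2]$, we get $1-H\ge e^{-2M\theta\lambda^2}$. With \eqref{eq:test} and
$\theta\lambda^2=18k\varepsilon^2$, this gives $M\ge cM_0$.

Now let the protocol be non-adaptive with block size $k$. Given the seed, its
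blocks are independent. Let $h^{(i)}_{P,\omega}\le1/2$ be the quantity of
Lemma~\ref{lem:block} for block $i$. Then
\[
1-H=\bbE_{\rm seed}\prod_i\big(1-h^{(i)}_{P,\omega}\big)
\ge\bbE_{\rm seed}\exp\Big(-2\sum_ih^{(i)}_{P,\omega}\Big).
\]
Average over $P\in\cP_m$ and $\omega$. Jensen's inequality, Lemma~\ref{lem:block}
and \eqref{eq:test} give $\exp(-8M\theta\lambda^22^{-m})\le\eta^{1/10}$. Since
$m=n-1$, this is (i). For a separable protocol, averaging over $P\in\cB_m$ gives
$\exp(-2M\theta\lambda^23^{-m})\le\eta^{1/10}$, which is (ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The lower bounds are Theorem~\ref{thm:nonad}. Theorem~\ref{thm:ad}(i) and
Proposition~\ref{prop:limit}(a) give the upper bounds in (i) and (iii) and the
last sentence. For (ii), there are $2^m+1$ orthonormal bases such that every
string in $\cP_m$ is diagonal in one of them~\cite{BBRV}. Perform the first round
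of the adaptive protocol, and at the same time perform its second round in each of
these bases. After decoding $P$, read $s$ from the basis that diagonalizes $P$.
\end{proof}

\section{Round-Limited Lower Bound}\label{sec:rounds}

The proof of Theorem~\ref{thm:rounds} has three steps. We first reduce it to a
bound on what one block can learn from a lock with a random key. We then prove an
uncertainty relation, and finally use it to establish that bound for the
polynomial lock. The parity lock would not do for blocks of two or more copies,
since Bell measurements reveal its key.

\subsection{From one lock to a chain}

Let $\tau_*$ be the maximally mixed state of the lock register. A lock has
\emph{leakage at most $\delta$} if, for every message $u$ and every POVM $E$ on at
most $k$ copies of that register,
\[
\bbE_{a,\omega}\,h\big(E[\tau_{a,u,\omega}],E[\tau_*]\big)\le\delta ,
\]
where the key and mask are independent and uniform. The average is outside $h$.
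This matters because all blocks see the same key and mask.

\begin{lemma}[One lock per round]\label{lem:chain}
Suppose that a lock satisfies (L1) and (L2) and has leakage at most $\delta$. Let
$\varepsilon<1/4$. An $r$-round protocol of block size $k$ that is
$(\varepsilon,1/4)$-accurate over the chain of length $r$ needs
$M\ge1/(32r^3\delta)$ copies. If $k=1$ and the leakage bound is assumed only for
separable POVMs, the conclusion holds for separable protocols.
\end{lemma}

\begin{proof}
Draw all unknown keys and masks independently and uniformly. Let $\rho^{(j)}$ be
the state \eqref{eq:chain} with the locks in slots $j,\dots,r$ replaced by
$\tau_*$, so that $\rho^{(r+1)}=\rho$. For $j\le r$, the state $\rho^{(j)}$ is
determined by
\[
\xi_j=(a_1,\dots,a_j,\ \omega_0,\dots,\omega_{j-1}),
\]
where $\xi_0$ is empty.

\emph{Step 1: one slot.} We claim that for $1\le j\le r$ and any fixed POVM $E$ on
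at most $k$ copies,
\begin{equation}\label{eq:slot}
\bbE\big[h(E[\rho^{(j+1)}],E[\rho^{(j)}])\ \big|\ \xi_{j-1}\big]\le\delta .
\end{equation}
Fix $\xi_{j-1}$ and $a_{j+1}$. The two states then depend only on $\omega_{j-1}$,
$a_j$ and $\omega_j$. Let $R$ record the slot of each copy, together with the
label $z$ of each copy in a slot below $j$. Its law is the same under both states.
Given $R$, a copy in a slot $i<j$ is in the fixed state $\phi_{a_i,z}$, and a copy
in a slot above $j$ is in the state $\tau_*$. So $E$ induces a POVM $E^R$ on the
copies in slot $j$, and $E^R$ does not depend on $\omega_{j-1}$, $a_j$ or
$\omega_j$. By (H1),
\[
h(E[\rho^{(j+1)}],E[\rho^{(j)}])\le
\sum_R\bbP(R\mid a_j,\omega_{j-1})\,
h\big(E^R[\tau_{a_j,a_{j+1},\omega_j}],E^R[\tau_*]\big).
\]
Only the first factor depends on $\omega_{j-1}$. By (L1), its average over
$\omega_{j-1}$ does not depend on $a_j$. Averaging the second factor over $a_j$
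and $\omega_j$ now gives \eqref{eq:slot}. In the separable case, the only
nontrivial $E^R$ has elements $\langle j|E_o|j\rangle$, which are separable.

\emph{Step 2: one block.} By (H3) and the Cauchy--Schwarz inequality, for
$1\le i\le r$ we have
$h(E[\rho],E[\rho^{(i)}])\le r\sum_{j=i}^rh(E[\rho^{(j+1)}],E[\rho^{(j)}])$.
For $j\ge i$, $\xi_{j-1}$ determines $\xi_{i-1}$. So \eqref{eq:slot} gives
\begin{equation}\label{eq:oneblock}
\bbE\big[h(E[\rho],E[\rho^{(i)}])\ \big|\ \xi_{i-1}\big]\le r^2\delta .
\end{equation}

\emph{Step 3: all rounds.} In the \emph{ideal} experiment, the protocol receives
copies of $\rho^{(i)}$ in round $i$, for every $i$. Let $D_i$ be the joint law of
the parameters, seed and transcript when the first $i$ rounds are ideal and the
others use $\rho$. Thus $D_0$ is the real experiment and $D_r$ is the ideal one.

The laws $D_{i-1}$ and $D_i$ differ only in the conditional law of round $i$. In
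both, the earlier history depends on the parameters only through $\xi_{i-1}$.
Given $\xi_{i-1}$, the seed and this history, the POVMs of round $i$ are fixed and
the other parameters are still independent and uniform. Let $N_i$ be the number of
these POVMs. By (H2), (H4), \eqref{eq:oneblock} and Jensen's inequality,
\[
\TV(D_{i-1},D_i)\le\sqrt{2r^2\delta\,\bbE N_i}.
\]
The expectation may be taken in the ideal experiment, where $\sum_iN_i\le M$. By
the Cauchy--Schwarz inequality, $\TV(D_0,D_r)\le\sqrt{2r^3\delta M}$.

Under $D_r$, the mask $\omega_r$ is independent of $(\xi_r,\widehat\rho)$. By (L2),
paired values of $\omega_r$ give states $\rho$ at trace distance $w_r=1/2$, and no
output is within $\varepsilon$ of both. So the event
$\frac12\|\widehat\rho-\rho\|_1\le\varepsilon$ has probability at most $1/2$ under
$D_r$. It has probability at least $3/4$ under $D_0$. Hence
$\sqrt{2r^3\delta M}\ge1/4$.
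\end{proof}

\subsection{An uncertainty relation for a common random basis}

Suppose that $t$ registers are all measured in the same random Pauli basis. One
outcome may determine another, as it does for Bell pairs, so the entropies of the
registers need not add. We show that, nevertheless, every subset of the outcomes
is unpredictable in proportion to its size. The reason is that a highly
predictable subset would let two separate parties guess the same outcomes. The
next lemma rules this out. It adapts the argument of~\cite{TFKW} to three bases
and two registers.

\begin{lemma}[Monogamy]\label{lem:mono}
Alice, Bob and Charlie share a state, in which Alice holds two $m$-qubit
registers. A uniform $b\in\cB_m$ is announced, and Alice measures both registers
in the basis $b$. Bob and Charlie, who cannot communicate, each guess her two
outcomes. Both are correct with probability at most $(2/3)^m$.
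\end{lemma}

\begin{proof}
After adding ancillas, we may assume that Bob and Charlie use projective
measurements $\{B^b_z\}$ and $\{C^b_z\}$. Let $A_z^b$ be Alice's projectors. Define
the projectors
\[
G_b=\sum_zA^b_z\otimes B^b_z\otimes C^b_z,\quad
\bar B_b=\sum_zA^b_z\otimes B^b_z\otimes I,\quad
\bar C_b=\sum_zA^b_z\otimes I\otimes C^b_z .
\]
The success probability is at most $3^{-m}\|\sum_bG_b\|$. Since
$G_b=G_b\bar B_b$ and $G_{b'}=\bar C_{b'}G_{b'}$,
\[
\|G_bG_{b'}\|\le\|\bar B_b\bar C_{b'}\|
=\Big\|\sum_{z,z'}A^b_zA^{b'}_{z'}\otimes B^b_z\otimes C^{b'}_{z'}\Big\|
\le\max_{z,z'}\|A^b_zA^{b'}_{z'}\|\le2^{-\Delta(b,b')},
\]
where $\Delta$ is the Hamming distance. The second inequality holds because the
projectors $B^b_z\otimes C^{b'}_{z'}$ are mutually orthogonal. The third holds
because each site where $b$ and $b'$ differ contributes an overlap $2^{-1/2}$ in
each of the two registers.

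The norm of $\sum_bG_b$ equals that of the block Gram matrix
$(G_bG_{b'})_{b,b'}$. This is at most the largest row sum of the symmetric matrix
$(2^{-\Delta(b,b')})_{b,b'}$, which is $(1+\frac12+\frac12)^m=2^m$.
\end{proof}

\begin{lemma}[Uncertainty for all subsets at once]\label{lem:ur}
Let $\psi$ be any state on $t$ registers of $m$ qubits. Draw $b\in\cB_m$
uniformly and measure every register in the basis $b$, obtaining
$x=(x_1,\dots,x_t)$. For $S\subseteq[t]$, let $p_b(x_S)$ be the probability, given
$b$, of the outcomes observed on $S$. Then
\begin{enumerate}[label=(\alph*)]
\item $\bbE\,p_b(x_S)\le(2/3)^m$ for each nonempty $S$;
\item if $t\ge2$, then
$\displaystyle\bbE\max_{|S|\ge2}p_b(x_S)^{8/|S|}\le\tfrac12\,t^{10}\,(2/3)^m$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) It suffices to treat $S=\{i\}$. Let $\psi_i$ be the reduced state and $F$ the
swap of two qubits. The average of $(I+V\otimes V)/2$ over $V\in\{X,Y,Z\}$ is
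$(I+F)/3$, which has norm $2/3$. Hence
\[
\bbE\,p_b(x_i)=\bbE_b\sum_z\big(\Tr\,\psi_i\Pi^{(b)}_z\big)^2
=\Tr\Big[(\psi_i\otimes\psi_i)\Big(\frac{I+F}3\Big)^{\otimes m}\Big]\le(2/3)^m .
\]

(b) \emph{A predictor.} Fix $b$. A \emph{pattern} is a pair $(S,z)$ with
$|S|\ge2$ and $z\in(\{0,1\}^m)^S$. Its initial weight is $t^{-|S|}$ times the
probability, given $b$, of observing $z$ on $S$. The total initial weight is
$\sum_{s\ge2}\binom tst^{-s}\le e-2<1$.

For a set $U\subseteq[t]$ and a string $x$, run the following form of the
specialists algorithm~\cite{FSSW} for $i=1,\dots,t$. Call a pattern \emph{awake}
at step $i$ if $i\in S$. Let $q_i^U(v)$ be the fraction of the current awake weight
that is carried by patterns with $z_i=v$. If the awake weight is zero, let $q_i^U$
be uniform. If $i\notin U$, change nothing. If $i\in U$, read $x_i$, set to zero
the weights of the awake patterns with $z_i\ne x_i$, and divide the remaining
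nonzero awake weights by $q^U_i(x_i)$.

The total weight never increases. The distribution $q_i^U$ depends only on $b$,
on $U\cap[i-1]$, and on the entries of $x$ in that set.

\emph{A likely pattern gives two good predictions.} Fix $x$ of positive
probability and a set $S$ with $|S|\ge2$. The pattern $(S,x_S)$ starts with weight
$w=t^{-|S|}p_b(x_S)>0$ and is never set to zero. So $q_i^U(x_i)>0$ for all
$i\in S$. Its final weight is $w/\prod_{i\in S\cap U}q_i^U(x_i)$, and this is at
most $1$. Therefore
\[
\sum_{i\in S\cap U}\log\frac1{q_i^U(x_i)}\le\log\frac1w .
\]
Let $U$ be a uniformly random subset of $[t]$. The event $i\in U$ has probability
$1/2$ and is independent of $q^U_i$. Hence
\[
\sum_{i\in S}\bbE_U\log\frac1{q_i^U(x_i)}\le2\log\frac1w .
\]
The two smallest terms of this sum, with indices $i<j$, add up to at most
$(4/|S|)\log(1/w)$. Put
\[
\Gamma^U_{ij}=q_i^U(x_i)\,q_j^U(x_j)\,q_i^{U^c}(x_i)\,q_j^{U^c}(x_j).
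\]
The complement $U^c$ is also uniform, so
$\bbE_U\log\Gamma^U_{ij}\ge(8/|S|)\log w$. By Jensen's inequality,
$\bbE_U\Gamma_{ij}^U\ge w^{8/|S|}=t^{-8}p_b(x_S)^{8/|S|}$. As $S$ was arbitrary,
\begin{equation}\label{eq:pointwise}
\max_{|S|\ge2}p_b(x_S)^{8/|S|}\le t^8\sum_{1\le i<j\le t}\bbE_U\Gamma^U_{ij}.
\end{equation}

\emph{The predictions are a strategy in the game.} Fix $i<j$ and $U$. Give
registers $i$ and $j$ of $\psi$ to Alice, the other registers in $U$ to Bob, and
the other registers in $U^c$ to Charlie. On hearing $b$, Bob measures his
registers in the basis $b$ and runs the predictor for $U$. He can compute its
initial weights because $\psi$ is a fixed, known state. At step $i$ he draws a guess
from $q_i^U$, and if $i\in U$ he uses this guess in place of $x_i$. At step $j$ he
draws his second guess.

Given $b$ and $x$, both his guesses are correct with probability
$q_i^U(x_i)q_j^U(x_j)$. Charlie does the same for $U^c$, with independent
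randomness. They succeed with probability $\bbE_{b,x}\Gamma^U_{ij}$, which is at
most $(2/3)^m$ by Lemma~\ref{lem:mono}. Taking expectations in
\eqref{eq:pointwise} proves (b).
\end{proof}

\subsection{Leakage of the polynomial lock}

A plain second moment of the likelihood ratio is too large when $k$ is large,
because a measurement occasionally guesses the key. We truncate it, and use
Lemma~\ref{lem:ur} to bound the discarded mass.

\begin{lemma}[Leakage]\label{lem:leak}
The polynomial lock has leakage at most $2Q^8k^{26}(2/3)^m$.
\end{lemma}

\begin{proof}
Fix a message $u$ and a POVM $E$ on $t\le k$ copies, and write $f=f_{u,\omega}$.
Both $\tau_{b,u,\omega}$ and $\tau_*$ are block diagonal in the value register. So
we may measure the $t$ value registers first and append the result
$y\in\bbF_Q^t$ to the outcome. By (H1), this does not decrease $h$.

Put $E_{o|y}=\langle y|E_o|y\rangle$ and $\psi_{y,o}=E_{o|y}/\Tr E_{o|y}$,
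omitting zero elements. Under $\tau_*$, the pair $(y,o)$ has probability
$p_*(y,o)=Q^{-t}2^{-mt}\Tr E_{o|y}$. Note that
\begin{equation}\label{eq:avg}
\sum_{y,o}p_*(y,o)\,\psi_{y,o}=I/2^{mt}.
\end{equation}
Let $p_b$ be the outcome law of Lemma~\ref{lem:ur} for the state $\psi_{y,o}$.
Under $\tau_{b,u,\omega}$, the pair $(y,o)$ has probability $p_*(y,o)L$, where
\[
L=\sum_xp_b(x)\,Q^t\,\one[f(x_i)=y_i\text{ for all }i].
\]
The squared Hellinger distance is $\sum_{y,o}p_*(y,o)(1-\sqrt L)$.

\emph{Truncation.} Fix $y$, $o$ and $b$, and write $p=p_b$. Define
\[
W(x)=\sum_{\emptyset\ne S\subseteq[t]}(Qt)^{|S|}\,p(x_S).
\]
Let $G$ be the set of $x$ that have $t$ distinct entries and satisfy $W(x)\le1$.
Let $L_G\le L$ be the part of the sum defining $L$ that runs over $G$. By
Lemma~\ref{lem:code}(a), $\bbE_\omega L_G=p(G)$. For $v\ge0$,
\[
1-\sqrt v=\tfrac12(1-v)+\tfrac12(1-\sqrt v)^2\le\tfrac12(1-v)+\tfrac12(1-v)^2 .
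\]
Taking $v=L_G$ and using $(1-p(G))^2\le1-p(G)$, we obtain
\begin{equation}\label{eq:trunc}
\bbE_\omega(1-\sqrt L)\le1-p(G)+\Var_\omega L_G .
\end{equation}

\emph{The variance.} Suppose that $x,x'\in G$ have $v(x,x')$ entries in common,
regardless of position. The two indicators together constrain $f$ at
$2t-v(x,x')\le2k$ distinct points. By Lemma~\ref{lem:code}(a),
\[
\Var_\omega L_G\le\sum_{x,x'\in G}p(x)p(x')\big(Q^{v(x,x')}-1\big).
\]
Let $\iota$ range over the injections from $S$ to $[t]$. Then
\[
Q^{v(x,x')}-1\le\sum_{S\ne\emptyset}\sum_\iota Q^{|S|}\,
\one[x_i=x'_{\iota(i)}\text{ for all }i\in S],
\]
because when $v(x,x')\ge1$, the term that matches all common entries equals
$Q^{v(x,x')}$.

Let $\kappa_S$ be the squared Euclidean norm of the marginal on $S$ of the measure
$p\one_G$. Then $\kappa_S\le\sum_{x\in G}p(x)p(x_S)$. For fixed $S$ and $\iota$,
the sum over $x,x'\in G$ of $p(x)p(x')$ times the last indicator is an inner
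product of the marginals on $S$ and on $\iota(S)$. It is therefore at most
$(\kappa_S+\kappa_{\iota(S)})/2$. A set of size $s$ is the domain of at most $t^s$
injections, and the image of at most $t^s$. Hence
\[
\Var_\omega L_G\le\sum_{S\ne\emptyset}(Qt)^{|S|}\kappa_S
\le\sum_{x\in G}p(x)W(x).
\]
Substituting in \eqref{eq:trunc} gives
\begin{equation}\label{eq:minW}
\bbE_\omega(1-\sqrt L)\le p(x\text{ has a repeated entry})
+\bbE_{x\sim p}\min\{1,W(x)\}.
\end{equation}

\emph{Averaging.} By \eqref{eq:avg}, $x$ is uniform once $(y,o)$ is drawn from
$p_*$. So the first term of \eqref{eq:minW} averages to at most
$\frac12t^22^{-m}$.

For the second term, fix $(y,o)$ and average over $b$. By Lemma~\ref{lem:ur}(a),
the terms of $W$ with $|S|\le7$ have total expectation at most
\[
\sum_{s=1}^7\frac{(Qt^2)^s}{s!}\,(2/3)^m\le2Q^7t^{14}(2/3)^m .
\]
If $t\ge8$, put $\mu=\max_{|S|\ge2}p(x_S)^{1/|S|}$. The terms with $|S|\ge8$ sum to
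at most $\sum_{s\ge8}(Qt^2\mu)^s/s!$. The minimum of this sum and $1$ is at most
$(Qt^2\mu)^8$, whether or not $Qt^2\mu\le1$. By Lemma~\ref{lem:ur}(b), its
expectation is at most $\frac12Q^8t^{26}(2/3)^m$. The three contributions add up to
at most $2Q^8t^{26}(2/3)^m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rounds}]
(i) The parameters of $\cG_n(r,k,\gamma)$ satisfy $2k^2\le Q$, $r\le Q$ and
$32\le Q$. Lemma~\ref{lem:leak} gives leakage at most $Q^{21}(2/3)^m$.
Lemmas~\ref{lem:locks} and~\ref{lem:chain} then give
\[
M\ge Q^{-25}(3/2)^m\ge(3/2)^{(g-45)\ell},
\]
where we used $m=(g-2)\ell$ and $2^{25}\le(3/2)^{43}$. Since $g\le n/g$,
\[
(g-45)\ell\ge n-g-45n/g\ge n-46n/g\ge(1-\gamma)n .
\]

(ii) Let $E$ be a POVM on one copy of the parity lock, and append the index $i$ to
its outcome. Relative to $\tau_*$, the pair $(i,o)$ has likelihood ratio
$L=1\pm\Tr\,\psi_{i,o}P$, where $\psi_{i,o}$ is the state proportional to
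$\langle i|E_o|i\rangle$. With expectations taken under $\tau_*$,
\[
h\le\tfrac12\bbE(\sqrt L-1)^2\le\tfrac12\bbE(L-1)^2 .
\]
By Lemma~\ref{lem:pauli}(a), the leakage is at most $2^{-m}\le8rn\,2^{-n}$. Apply
Lemma~\ref{lem:chain}.

(iii) Restrict the keys to $\cB_m$, which gives a subfamily of $\cH_n(r)$. If $E$
is separable, so is $\psi_{i,o}$. By the calculation in (ii) and
Lemma~\ref{lem:pauli}(b), the leakage to separable POVMs is at most
$3^{-m}\le(8rn)^2\,3^{-n}$. Apply the separable case of Lemma~\ref{lem:chain}.
\end{proof}

\section{Discussion and Future Directions}\label{sec:disc}

The largest advantage of adaptive over non-adaptive Pauli tomography is
$\Theta(3^n)$, and a single change of setting attains it. Collective measurements
need not remove the exponential gap until one block holds a constant fraction of
all the copies that the adaptive protocol uses. The same is true of the gap
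between $r$ and $r+1$ rounds, for every fixed $r$.

Some quantitative questions remain. For single-copy measurements,
Theorem~\ref{thm:rounds} reaches the bases $3$ and $2$ of
Proposition~\ref{prop:limit} at every round, but we have not determined the
polynomial factors. For $r\ge2$ and $k\ge2$, we do not know whether the base $3/2$
is optimal. We have also made no attempt to optimize the threshold $n\ge g^2$ in
that result. The tight ratio $\Theta(2^n)$ for block size $k$ is proved at accuracy
$\varepsilon\le1/(12k)$, and it would be interesting to obtain it at an accuracy
independent of $k$. Finally, one may ask whether gaps of this size occur in
families that arise physically, such as matrix product states or thermal states.

\begin{thebibliography}{99}\small

\bibitem{G1} A.~Goldar, Z.~Qin, Z.~Zhu, Z.-X.~Gong, and M.~B.~Wakin.
An exponential advantage for adaptive tomography of structured states under Pauli
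basis measurements. arXiv:2604.26043.

\bibitem{G2} A.~Goldar, Z.~Qin, Z.~Zhu, Z.-X.~Gong, and M.~B.~Wakin.
Adaptive local measurements for quantum learning can exponentially outperform
nonadaptive global measurements. arXiv:2610.38922.

\bibitem{CHLLS} S.~Chen, B.~Huang, J.~Li, A.~Liu, and M.~Sellke.
When does adaptivity help for quantum state learning? FOCS 2023. arXiv:2206.05265.

\bibitem{GM} R.~D.~Gill and S.~Massar.
State estimation for large ensembles. \emph{Phys. Rev. A} 61, 042312 (2000).

\bibitem{CGZ} S.~Chen, W.~Gong, and Z.~Zhang.
Adaptivity can help exponentially for shadow tomography. arXiv:2412.19022.

\bibitem{FFGO} O.~Fawzi, N.~Flammarion, A.~Garivier, and A.~Oufkir.
On adaptivity in quantum testing. \emph{Trans. Mach. Learn. Res.} (2023).

\bibitem{BEGMS} L.~Bittel, J.~Eisert, W.~Gong, A.~A.~Mele, and L.~Schatzki.
Adaptivity is all you need: Optimal stabilizer learning using just single-copy
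measurements. arXiv:2610.02031.

\bibitem{Liu} Z.~Liu.
Optimal single-copy estimation of quantum state moments: the power of adaptivity.
arXiv:2609.37781.

\bibitem{CCHL} S.~Chen, J.~Cotler, H.-Y.~Huang, and J.~Li.
Exponential separations between learning with and without quantum memory.
FOCS 2021. arXiv:2111.05881.

\bibitem{NTGK} J.~N\"oller, V.~T.~Tran, M.~Gachechiladze, and R.~Kueng.
An infinite hierarchy of multi-copy quantum learning tasks. arXiv:2510.08070.

\bibitem{TS} H.~Tebyanian and J.~Sun.
Exponential hierarchy of feed-forward rounds for single-qubit measurements.
arXiv:2612.44697.

\bibitem{Shamir} A.~Shamir.
How to share a secret. \emph{Commun. ACM} 22, 612--613 (1979).

\bibitem{NW} N.~Nisan and A.~Wigderson.
Rounds in communication complexity revisited.
\emph{SIAM J. Comput.} 22, 211--219 (1993).

\bibitem{CG} C.~L.~Canonne and T.~Gur.
An adaptivity hierarchy theorem for property testing.
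\emph{Comput. Complexity} 27, 671--716 (2018).

\bibitem{DHLST} D.~P.~DiVincenzo, M.~Horodecki, D.~W.~Leung, J.~A.~Smolin, and
B.~M.~Terhal. Locking classical correlations in quantum states.
\emph{Phys. Rev. Lett.} 92, 067902 (2004).

\bibitem{GLMWZ} M.~G\"o\"os, S.~Lovett, R.~Meka, T.~Watson, and D.~Zuckerman.
Rectangles are nonnegative juntas. \emph{SIAM J. Comput.} 45, 1835--1869 (2016).

\bibitem{TFKW} M.~Tomamichel, S.~Fehr, J.~Kaniewski, and S.~Wehner.
A monogamy-of-entanglement game with applications to device-independent quantum
cryptography. \emph{New J. Phys.} 15, 103002 (2013).

\bibitem{FSSW} Y.~Freund, R.~E.~Schapire, Y.~Singer, and M.~K.~Warmuth.
Using and combining predictors that specialize. STOC 1997.

\bibitem{HKP} H.-Y.~Huang, R.~Kueng, and J.~Preskill.
Predicting many properties of a quantum system from very few measurements.
\emph{Nature Physics} 16, 1050--1057 (2020).

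\bibitem{BBRV} S.~Bandyopadhyay, P.~O.~Boykin, V.~Roychowdhury, and F.~Vatan.
A new proof for the existence of mutually unbiased bases.
\emph{Algorithmica} 34, 512--528 (2002).

\end{thebibliography}
\end{document}
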